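\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Gd}{\mathcal{G}_\epsilon}

\begin{document}

\title{What the Gaps Between Messages Cost: Delay Tail Asymptotics for a Processor-Sharing Model of the MME}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bearer request visits the Mobility Management Entity (MME) several times, and between visits it waits for other entities of the cellular core. A model used to dimension the MME merges the visits into one processor-sharing job and adds these gaps afterwards. Merging preserves the mean delay. We ask what it does to the tail. We assume Poisson arrivals, finitely many procedure types with deterministic message sizes, independent bounded gaps, and load below one. Keeping these parameters fixed as the delay threshold grows, we obtain the exact asymptotics of the end-to-end delay tail. The merged model has the correct decay rate, but its constant is too large whenever there are gaps. For a single procedure with constant gaps, each gap shifts the tail by its length times a closed-form weight, which depends only on the load and on the position of the gap. The weight is below one, tends to one in heavy traffic, and is negative at sufficiently low load. At such loads, adding pure waiting time to every request makes very long delays less likely.
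\end{abstract}

\section{Introduction}

In cellular networks serving massive Internet-of-things (IoT) traffic, a short packet may need a complete bearer instantiation. This is a handshake in which the Mobility Management Entity (MME) processes a message, waits for another entity to answer, processes the next message, and so on. Operators who scale a virtualized MME need to know how often the handshake misses its deadline.

Vitale, Chiasserini, Malandrino, and Tadesse~\cite{vitale} found experimentally that the work per request is deterministic, that the MME behaves as a processor-sharing (PS) server, and that the other entities can be regarded as constant delays. They then merge all messages of a request into one job of an M/D/1-PS queue and add a constant $K$ for the time spent elsewhere. Combined with the asymptotics of Egorova, Zwart, and Boxma~\cite{ezb}, this estimates the tail of the delay $T$ as
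\begin{equation}\label{eq:merged}
\PP(T>\tau)\approx\psi e^{-\gamma(\tau-K)} .
\end{equation}

Much of $K$, however, is spent in \emph{gaps} between messages, where it changes which requests compete with each other. This raises a simple question: \emph{how much does a millisecond spent between two messages add to a high percentile of the delay?} According to \eqref{eq:merged}, it adds one millisecond. Product-form theory cannot test this answer, since the gaps affect neither the queue length distribution at the MME nor the mean time spent there. The answer depends on the correlation between successive visits. In PS networks with feedback through other nodes, even the delay variance has been treated by approximation~\cite{mei02,mei08}.

We answer the question in the limit $\tau\to\infty$, for Poisson arrivals, deterministic message sizes, and a fixed load below one. Our contributions are the following.
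\begin{itemize}
\item[\emph{(i)}] For any finite mix of procedures with independent bounded gaps, we find the exact asymptotics of $\PP(T>\tau)$ (Theorem~\ref{th:main}). The gaps need not be small.
\item[\emph{(ii)}] We deduce that merging gives the correct decay rate, and overestimates the constant whenever there are gaps (Corollary~\ref{co:safe}).
\item[\emph{(iii)}] For a single procedure with constant gaps $k_j$, we show that \eqref{eq:merged} becomes asymptotically exact when $K$ is replaced by $\sum_j\kappa(z_j)k_j$. Here $z_j$ is the fraction of work done before gap $j$, and $\kappa<1$ is given in closed form (Theorem~\ref{th:closed}).
\item[\emph{(iv)}] In the same setting, we prove that $\kappa(z_j)<0$ at sufficiently low load. Longer gaps then increase the mean delay but lighten its far tail (Proposition~\ref{pr:limits} and Corollary~\ref{co:paradox}).
\end{itemize}

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:tail} characterizes the tail for a general mix, and Sec.~\ref{sec:single} analyzes a single procedure. Sec.~\ref{sec:use} discusses the use of the results. Sec.~\ref{sec:related} covers earlier work and Sec.~\ref{sec:concl} concludes. Proofs are in the appendices.

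\section{System Model and Preliminaries}\label{sec:model}

\subsection{Procedures, messages, and gaps}

There are finitely many procedure classes $c$. Their requests arrive as independent Poisson processes of rates $\lambda_c>0$, and $\lambda=\sum_c\lambda_c$. The MME is a PS server of unit speed. A class-$c$ request needs total work $D_c$, divided into messages by fixed points
\[
0<z_{c,1}<\dots<z_{c,m_c}<D_c,\qquad m_c\ge0 .
\]
When its attained service reaches $z_{c,j}$, the request leaves the MME for a gap of length $G_{c,j}\ge 0$ and then returns. The law of $G_{c,j}$ depends only on $(c,j)$ and has mean $k_{c,j}$. Gaps are independent of each other and of the arrivals, and the gaps of one request total at most a constant $\bar K>0$. We assume $\rho=\sum_c\lambda_cD_c<1$.

We follow a \emph{tagged} request of class $0$ that arrives at time $0$ in the stationary system. For this request we drop the class index and write $D,m,z_j,G_j,k_j$. Its delay $T$ is the time until its last message is completed. Constant delays before the first message or after the last one simply add to $T$, so we omit them.

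Let $V$ be the delay when all gaps of all requests are zero. This is the sojourn time of a job of size $D$ in an M/G/1-PS queue. The \emph{merged model} replaces $T$ by the independent sum $V+\sum_jG_j$. With one class and constant gaps, it is the model of~\cite{vitale}. Table~\ref{tab:not} lists the main symbols.

\begin{table}[t]
\caption{Main notation}\label{tab:not}
\centering
\begin{tabular}{||c|l||}
\hline
Symbol & Meaning\\ \hline\hline
$\lambda_c,\ D_c,\ \rho$ & arrival rate, work per request, MME load\\ \hline
$z_{c,j},\ G_{c,j},\ k_{c,j}$ & position, length, and mean length of a gap\\ \hline
$T,\ V$ & tagged delay with and without gaps\\ \hline
$\gamma,\ \psi$ & decay rate and tail constant of $V$\\ \hline
$n$ & number of requests found at the MME\\ \hline
$W(t)$ & nominal work in $[0,t]$\\ \hline
$\delta$ & total virtual length of the tagged gaps\\ \hline
$\omega,\ \sigma_c,\ \kappa$ & weights of own gaps, others' gaps, and both\\ \hline
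\end{tabular}
\end{table}

\subsection{Two classical results}

The system is an open network with one PS node and several infinite-server nodes. We use its product form and arrival theorem~\cite{bcmp,barbour,kelly,sevcik}.

\begin{fact}\label{fa:pf}
Under the stationary law $\pi$, the MME holds $n$ requests with probability $(1-\rho)\rho^n$. Given $n$, their classes and remaining total works $(c,r)$ are i.i.d., with density $\lambda_c/\rho$ on $0<r<D_c$. The numbers of requests in the gaps $(c,j)$ are Poisson with means $\lambda_ck_{c,j}$, independent of each other and of the MME. The other requests have law $\pi$ when the tagged request arrives, and also when it begins any given gap.
\end{fact}

For the last assertion, note that the stationary density of an unordered set of $n$ requests at the MME is $(1-\rho)n!\prod_i\lambda_{c_i}$. Adding one request multiplies it by $(n+1)\lambda_0$, and that request crosses $z_j$ at speed $1/(n+1)$.

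We also use the Cram\'er--Lundberg estimate for geometric sums~\cite[Sec.~XI.6]{feller}.

\begin{fact}\label{fa:cl}
Let $S$ be a sum of $n$ i.i.d.\ copies of a non-lattice $X\ge0$, with $n$ independent of them and geometric as above. If $\rho\EE e^{\gamma X}=1$ and $\mu=\rho\EE[Xe^{\gamma X}]<\infty$, then $\PP(S>\tau)\sim\frac{1-\rho}{\gamma\mu}e^{-\gamma\tau}$.
\end{fact}

\section{Delay Tail Characterization}\label{sec:tail}

We proceed in three steps:

\noindent\emph{(i)} we build the systems with and without gaps on the same random forest;

\noindent\emph{(ii)} we compute the profile of the backlog that causes a long delay without gaps;

\noindent\emph{(iii)} we show that, along this profile, the gaps shift the delay by an explicit amount, and that other ways of incurring a long delay are negligible.

\subsection{A common forest}

We adapt the branching description of PS queues~\cite{yashkov,grishechkin}. Each request carries, on its remaining work, independent Poisson processes of rates $\lambda_c$. When its service reaches a class-$c$ point, a class-$c$ request arrives, which we call its \emph{child}. One more set of such processes runs on the idle time of the MME. The service rates and the indicator of idleness always sum to one. Hence class-$c$ arrivals have compensator $\lambda_ct$, and they form the required Poisson processes. Before time $T$ the MME can be idle only during tagged gaps, so we need the idle-time processes only on $[0,\bar K]$.

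This gives a forest with four kinds of roots: the tagged request; the $n$ \emph{regular roots} found at the MME; the \emph{gap roots} found in gaps; and the \emph{idle roots}, one for each point of the idle-time processes. Each tree is named after its root.

We give each request $i$ a label $b_i$. A root with attained service $x$ at time $0$ has label $-x$, and idle roots have label $0$. A child triggered when $i$ has attained service $x$ has label $b_i+x$. A class-$c$ request is \emph{nominally alive} on $[b_i,b_i+D_c)$. Its \emph{nominal work} in $[0,t]$ is the length of the part of this interval lying in $[0,t]$. Let $W(t)$ be the nominal work of the whole forest, and $W_R(t)$ that of the regular trees.

Let $N(t)$ be the number of requests at the MME, and define the \emph{virtual time}
\[
s(t)=\int_0^t\frac{\mathbf 1\{N(v)>0\}}{N(v)}\,dv .
\]
A request in the system with attained service $x$ has \emph{position} $b_i+x$ and \emph{lag} $s(t)-b_i-x$. Its lag is constant at the MME and grows with virtual time during a gap. A child inherits the lag of its parent. Idle roots start with a nonnegative lag, and all other roots with lag zero.

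Gap $j$ of a class-$c$ request $i$ has \emph{nominal time} $b_i+z_{c,j}$. The gaps \emph{on the line} of $i$ are its own gaps and those that each ancestor takes before triggering the next member of the line. Gaps completed before time $0$ are excluded. Outside the idle trees, the lag of $i$ is the virtual time spent so far in the gaps on its line.

Without gaps all lags vanish. We may therefore realize $V$ as the nominal work in $[0,D]$ of the tagged and regular trees. With gaps, the tagged request leaves at virtual time $D+\delta$, where $\delta$ is the total virtual length of its gaps. Since lags are nonnegative,
\begin{equation}\label{eq:upper}
T\le W(D+\delta)+\bar K .
\end{equation}

\subsection{The backlog behind a long delay}

For $\theta\ge0$, let $y_\theta$ be the continuous function with $y_\theta(t)=1$ for $t\le0$ and
\begin{equation}\label{eq:y}
y_\theta'(t)=(\lambda-\theta)y_\theta(t)-\sum_c\lambda_cy_\theta(t-D_c),\quad t>0 .
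\end{equation}
Set $h_\theta(t,r)=y_\theta(t-r)/y_\theta(t)$. Let $w_r(t)$ be the nominal work in $[0,t]$ of a tree whose root has remaining work $r$ at time $0$.

\begin{proposition}\label{pr:mgf}
If $\theta>0$ and $y_\theta>0$ on $[0,t]$, then $\EE e^{\theta w_r(t)}=h_\theta(t,r)$. The equation
\begin{equation}\label{eq:gamma}
y_\theta(D)=\sum_c\lambda_c\int_0^{D_c}y_\theta(D-r)\,dr
\end{equation}
has a smallest positive root $\gamma$, and there is $\theta^*>\gamma$ such that $y_\theta>0$ on $[0,D]$ for all $0\le\theta<\theta^*$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:mgf}.\end{proof}

In this range, $h_\theta$ is thus nondecreasing in $r$, and strictly increasing in $t\ge0$ when $r>0$. We write $y=y_\gamma$, $h=h_\gamma$, and $\dot h=\partial h/\partial t$.

Let $w(t)$ be the nominal work of one regular tree. By Fact~\ref{fa:pf}, equation \eqref{eq:gamma} says that $\rho\EE e^{\gamma w(D)}=1$. We can therefore define a tilted law of a regular tree by
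\[
d\QQ=\rho\,e^{\gamma w(D)}\,d\PP .
\]
Under $\QQ$, let $\beta_c$ be the mean density of the labels of class-$c$ members, and let $f(s)$ be the mean number of members nominally alive at $s$.

If the backlog at virtual time $s$ is close to $nf(s)$, a gap of length $G$ produces a lag close to $G/(nf(s))$. This motivates the following functional of a regular tree:
\begin{equation}\label{eq:Phi}
\Phi=\sum_i\sum_{(s,G)}\frac{G}{f(s)} .
\end{equation}
Here $i$ ranges over the members nominally alive at $D$. The inner sum ranges over the gaps on the line of $i$ with nominal time $s\in[0,D]$, and $G$ is the length of the gap.

\begin{proposition}\label{pr:tilt}
Each $\beta_c$ is bounded on $[-D_c,2D]$, and $f$ is positive and Lipschitz on $[0,2D]$. For $0\le s\le D$,
\begin{equation}\label{eq:f}
f(s)=y(s)\,y(D-s)/y(D).
\end{equation}
The mean $\phi=\EE_\QQ\Phi$ equals
\begin{equation}\label{eq:phi}
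\sum_{c,j}\frac{\lambda_ck_{c,j}}{\gamma}\int_0^D\!h(s,z_{c,j})\,\dot h(D-s,D_c-z_{c,j})\,ds .
\end{equation}
Moreover, $\PP(V>\tau)\sim\psi e^{-\gamma\tau}$, where
\begin{equation}\label{eq:psi}
\psi=\frac{1-\rho}{\gamma\int_0^Dy(s)y(D-s)\,ds}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{ap:tilt}.\end{proof}

The exponential tail of $V$ is not new~\cite{ezb,ez,zk}. We rederive it because we need the tilted tree behind it.

\subsection{The effect of the gaps}

For $\epsilon>0$, let $\Gd$ be the event that:
\begin{itemize}
\item[(a)] $n\ge1/\epsilon$;
\item[(b)] the non-regular trees contain at most $\epsilon n$ requests with label at most $2D$;
\item[(c)] for each class $c$ and each interval $I\subset[-D_c,2D]$, the number of class-$c$ requests in regular trees with label in $I$ is within $\epsilon n$ of $n\int_I\beta_c$;
\item[(d)] the sum of $\Phi$ over the regular trees is within $\epsilon n$ of $n\phi$.
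\end{itemize}
Let $Y$ be the nominal work of the gap trees in $[0,D]$, and set
\begin{equation}\label{eq:That}
\widehat T=V+Y+\sum_j\frac{G_j}{f(z_j)}-\phi .
\end{equation}
The random terms in \eqref{eq:That} are independent. The next two propositions allow us to replace $T$ by $\widehat T$.

\begin{proposition}\label{pr:path}
There is a constant $C$, depending only on the model, such that $|T-\widehat T|\le C\epsilon$ on $\Gd$ for all sufficiently small $\epsilon$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:path}.\end{proof}

\begin{proposition}\label{pr:bad}
For each $\epsilon>0$, both $\PP(T>\tau,\Gd^c)$ and $\PP(\widehat T>\tau,\Gd^c)$ are $o(e^{-\gamma\tau})$ as $\tau\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:bad}.\end{proof}

To state the outcome, define, for $0<z<D$ and $0<z<D_c$ respectively,
\begin{align}
\omega(z)&=\frac{y(D)}{y(z)\,y(D-z)},\label{eq:omega}\\
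\sigma_c(z)&=\frac{\lambda_c}{\gamma}\int_0^D\![h(s,z)-1]\,\dot h(D-s,D_c-z)\,ds .\label{eq:sigma}
\end{align}
Like $\gamma$ and $\psi$, these functions do not depend on the gaps.

\begin{theorem}\label{th:main}
In the model of Sec.~\ref{sec:model} (Poisson arrivals, finitely many classes with deterministic message sizes, independent bounded gaps, $\rho<1$), as $\tau\to\infty$,
\begin{multline}\label{eq:main}
\PP(T>\tau)\sim\psi e^{-\gamma\tau}\prod_j\EE e^{\gamma\omega(z_j)G_j}\\
\times\exp\Big(-\gamma\sum_{c,j}\sigma_c(z_{c,j})\,k_{c,j}\Big).
\end{multline}
Furthermore, $0<\omega<1$ and $\sigma_c>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

The theorem separates two effects. The tagged request pays only a fraction $\omega$ of its own gaps. It takes them when the backlog is larger than at its departure, so the service it misses is recovered more cheaply later. The gaps of the other requests help it, and they enter only through their means.

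The merged model has tail asymptotic to $\psi e^{-\gamma\tau}\prod_j\EE e^{\gamma G_j}$. Comparing this with \eqref{eq:main} gives the following.

\begin{corollary}\label{co:safe}
Under the assumptions of Theorem~\ref{th:main}, if some $k_{c,j}>0$, then $\PP(T>\tau)/\PP(V+\sum_jG_j>\tau)$ converges to a limit in $(0,1)$.
\end{corollary}

\section{Single-Procedure Analysis}\label{sec:single}

We now take the setting of~\cite{vitale}: one class, with constant gaps $k_1,\dots,k_m$. We measure time in units of $D$, so that $D=1$ and $\lambda=\rho$. On $[0,1]$, equation \eqref{eq:y} gives
\begin{equation}\label{eq:y1}
y(t)=1-\gamma\int_0^te^{(\rho-\gamma)v}\,dv ,
\end{equation}
and $\gamma$ is the smallest positive number for which $y(1)=\rho\int_0^1y$. Since $V$ is now the M/D/1-PS sojourn time, $\gamma$ and $\psi$ are the constants in \eqref{eq:merged}. Define
\begin{multline}\label{eq:chi}
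\chi(z)=\frac{y(z)-y(1)}{2-\rho}\bigg[\frac{1}{y(z)}-1\\
+\frac{1}{2-\rho}\ln\frac{2-\rho-y(z)}{(1-\rho)\,y(z)}\bigg].
\end{multline}

\begin{theorem}\label{th:closed}
For one class with $D=1$, constant gaps, and $0<\rho<1$, as $\tau\to\infty$,
\[
\PP(T>\tau)\sim\psi e^{-\gamma(\tau-K_{\rm eff})},\qquad K_{\rm eff}=\sum_j\kappa(z_j)\,k_j ,
\]
where, for $0<z<1$,
\begin{equation}\label{eq:kappa}
\kappa(z)=1-\chi(z)-\chi(1-z)<1 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:closed}.\end{proof}

The gaps thus act linearly on the tail, however long they are. The weight is symmetric about $z=1/2$. It tends to one at $z=0$ and $z=1$, where a gap becomes a plain additive delay. The next result describes its dependence on the load.

\begin{proposition}\label{pr:limits}
Fix $0<z<1$. As $\rho\to1$,
\[
1-\kappa(z)\sim(1-\rho)\big[z(e-e^{z})+(1-z)(e-e^{1-z})\big].
\]
As $\rho\to0$, we have $\gamma\to\infty$ and
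\[
\kappa(z)\sim-\frac{\gamma}{4}\big[ze^{-\gamma z}+(1-z)e^{-\gamma(1-z)}\big].
\]
\end{proposition}
\begin{proof}See Appendix~\ref{ap:limits}.\end{proof}

Theorem~\ref{th:closed} and the sign of the last expression give the following.

\begin{corollary}\label{co:paradox}
Consider one class with $D=1$ and fixed $z_1,\dots,z_m$, $m\ge1$. There is $\rho_0>0$ such that, for $0<\rho<\rho_0$ and any constant gaps that are not all zero,
\[
\lim_{\tau\to\infty}\frac{\PP(T>\tau)}{\PP(V>\tau)}=e^{\gamma K_{\rm eff}}<1 .
\]
The limit can be made arbitrarily small by lengthening the gaps.
\end{corollary}

In this comparison $T$ includes the gaps, while $V$ is the delay in a network whose other entities answer instantly.

\section{Model Exploitation}\label{sec:use}

By Theorem~\ref{th:closed}, the delay of a single procedure has $(1-p)$-quantile
\[
\frac1\gamma\ln\frac\psi p+K_{\rm eff}+o(1),\qquad p\to0 .
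\]
A scaling rule based on \eqref{eq:merged} therefore becomes asymptotically exact once $K$ is replaced by $K_{\rm eff}$. This requires no new equation to be solved, since the rule already computes $\gamma$. By contrast, Fact~\ref{fa:pf} and Little's law give $\EE T=1/(1-\rho)+\sum_jk_j$, so every gap counts fully in the mean.

\begin{table}[t]
\caption{Weights of a gap halfway through the procedure ($D=1$)}\label{tab:num}
\centering
\begin{tabular}{||c|c|c|c|c|c||}
\hline
$\rho$ & 0.01 & 0.05 & 0.2 & 0.5 & 0.8\\ \hline\hline
$\gamma$ & 5.66 & 3.69 & 1.92 & 0.774 & 0.233\\ \hline
$\omega(1/2)$ & 0.53 & 0.57 & 0.66 & 0.79 & 0.92\\ \hline
$\kappa(1/2)$ & $-0.018$ & 0.020 & 0.18 & 0.48 & 0.79\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:num} gives rounded evaluations of \eqref{eq:omega} and \eqref{eq:kappa}. At these loads, the weight of a central gap is close to the load itself. At half load, for instance, removing one millisecond from such a gap improves the extreme percentiles by about half a millisecond. Numerically, $\kappa(1/2)$ changes sign near $\rho=0.03$.

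These results are limits with the load and the gaps held fixed. They give no error bound at a prescribed percentile, and they should not be used for deadlines comparable to the total gap length.

\section{Related Work}\label{sec:related}

The system studied here and the merged model come from~\cite{vitale}, where merging is justified by a time-scale argument and checked by simulation. Our results identify the asymptotic error of that step when the other entities are pure delays.

A first line of work concerns PS queues without gaps. The sojourn time transform is due to Yashkov~\cite{yashkov} and Ott~\cite{ott}, and the connection with general branching processes was developed by Grishechkin~\cite{grishechkin}. Egorova, Zwart, and Boxma~\cite{ezb} obtained the M/D/1-PS tail through geometric sums and Yule processes. Egorova and Zwart~\cite{ez} and Zhen and Knessl~\cite{zk} studied the tail for a job of given size in M/G/1-PS. These are the closest exact results, and Proposition~\ref{pr:mgf} and \eqref{eq:psi} follow the method of~\cite{ezb,ez}. With gaps, the trees no longer contribute independently, because the virtual length of each gap depends on the whole backlog. Propositions~\ref{pr:path} and~\ref{pr:bad} overcome this difficulty.

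A second line concerns feedback. Van den Berg and Boxma~\cite{bb} give exact sojourn time transforms for an M/M/1 first-come-first-served queue with instantaneous feedback. Foss and Miyazawa~\cite{fm} derive heavy-tailed asymptotics for a single-server feedback queue. For a PS node with feedback through first-come-first-served nodes, van der Mei et al.~\cite{mei02,mei08} give exact means and approximate variances. We know of no earlier exact tail constant for a PS server with pure delays between visits.

Finally, the paradox of Cohen and Kelly~\cite{ck}, in which improving a queueing network increases delay, arises from selfish routing. Grosof et al.~\cite{nudge} improve a tail constant by changing the scheduler. In Corollary~\ref{co:paradox}, both the routes and the scheduler are fixed.

\section{Conclusions}\label{sec:concl}

For a PS model of the MME with Poisson requests, deterministic message sizes, and independent bounded gaps, we determined the exact asymptotics of the end-to-end delay tail. Merging the messages is asymptotically conservative. For a single procedure with constant gaps, its asymptotic error is removed by giving each gap an explicit weight, and these weights are negative at low load.

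Two questions remain open. The first is whether merging is also conservative in a non-asymptotic sense, such as the convex order. The second is how the weights change when requests can queue at the other entities.

\appendices

\section{Proof of Proposition~\ref{pr:mgf}}\label{ap:mgf}

Let $\theta>0$. As long as $y_\theta$ is positive and has been nonincreasing, \eqref{eq:y} gives $y_\theta'\le-\theta y_\theta<0$. Hence $y_\theta$ decreases until its first zero, and $h_\theta\ge1$ before that zero. Dividing \eqref{eq:y} by $y_\theta$, we obtain
\begin{equation}\label{eq:a}
a(t):=-\frac{y_\theta'(t)}{y_\theta(t)}=\theta+\sum_c\lambda_c[h_\theta(t,D_c)-1].
\end{equation}
Thus $h_\theta$ solves
\[
F(t,r)=\exp\int_{(t-r)^+}^t\Big(\theta+\sum_c\lambda_c[F(v,D_c)-1]\Big)dv .
\]
By the exponential formula for Poisson processes, iterating this monotone map from $F\equiv1$ gives the moment generating functions of the work of the first $1,2,\dots$ generations. The iterates are bounded by $h_\theta$. They increase to $\EE e^{\theta w_r(t)}$, which is therefore a bounded solution. Bounded solutions are unique by Gronwall's inequality, which proves the first claim.

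We have $y_0\equiv1$. At $t=\min_cD_c\le D$,
\[
y_\theta(t)=\frac{\theta e^{(\lambda-\theta)t}-\lambda}{\theta-\lambda},
\]
which is negative for large $\theta$. By continuity there is a first $\theta^*>0$ at which $\min_{[0,D]}y_\theta=0$. For $\theta<\theta^*$ this minimum is $y_\theta(D)$, so $y_\theta(D)\to0$ as $\theta\uparrow\theta^*$. On $[0,\theta^*)$, consider
\[
\rho\EE e^{\theta w(D)}=\frac{\sum_c\lambda_c\int_0^{D_c}y_\theta(D-r)\,dr}{y_\theta(D)} .
\]
This function is continuous, is strictly increasing, and starts at $\rho$. Its numerator is at least $\lambda_0\int_0^Dy_\theta$, which has a positive limit at $\theta^*$. The function therefore tends to infinity, and it equals one exactly once. \hfill$\square$

\section{Proof of Proposition~\ref{pr:tilt}}\label{ap:tilt}

Let $Z$ be the number of members of a tree with label at most $2D$. Under $\PP$, it is dominated by a rate-$\lambda$ Yule process at time $2D$, which is geometric. Since $e^{\gamma w(D)}$ has a finite moment of some order above one, H\"older's inequality shows that $Z$ has a finite exponential moment under $\QQ$ as well.

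The children of a request, marked with their subtrees, form a Poisson process, and nominal work is additive over subtrees. Exponential tilting preserves this structure and multiplies the intensity by the exponential weight. Under $\QQ$, therefore, the root has density $\lambda_ch(D,r)$. A member nominally alive at $s\geq0$ has class-$c$ children at rate $\lambda_ch(D-s,D_c)$, and their subtrees are tilted in the same way. Here $h(t,\cdot)=1$ for $t\le0$. It follows that
\begin{align*}
\beta_c(b)&=\lambda_ch(D,D_c+b), &&-D_c<b<0,\\
\beta_c(b)&=\lambda_ch(D-b,D_c)f(b), &&b>0,\\
f(s)&=\textstyle\sum_c\int_{s-D_c}^s\beta_c(b)\,db, &&s\ge0 .
\end{align*}
As $f\le\EE_\QQ Z$ on $[0,2D]$, these equations give the stated boundedness, positivity, and Lipschitz continuity. They form a linear Volterra system, which has a unique bounded solution.

Up to time $D$, that solution is \eqref{eq:f} together with
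\begin{equation}\label{eq:beta}
\beta_c(b)=\lambda_c\,y(b)\,y(D-D_c-b)/y(D).
\end{equation}
Indeed, the first two equations are immediate. The third reads
\[
y(s)y(D-s)=\sum_c\lambda_c\int_{s-D_c}^sy(b)\,y(D-D_c-b)\,db .
\]
At $s=0$ this is \eqref{eq:gamma}. By \eqref{eq:y}, both sides have derivative
\[
\sum_c\lambda_c\big[y(s)y(D-s-D_c)-y(s-D_c)y(D-s)\big].
\]

Next we evaluate \eqref{eq:Phi} by summing over gaps first. Put $z=z_{c,j}$ and $r=D_c-z$. Gaps of type $(c,j)$ occur at nominal time $s\in[0,D]$ with mean density
\[
\beta_c(s-z)=\lambda_cf(s)\,h(s,z)\,h(D-s,r),
\]
by \eqref{eq:f} and \eqref{eq:beta}. Their lengths are independent of the labels and are not affected by the tilt. The requests having a given such gap on their line form a tree. Its root has remaining work $r$, and its law is tilted by $e^{\gamma w_r(t)}$ with $t=D-s$. The number of its members nominally alive at $D$ is the derivative $w_r'(t)$. For almost every $t$, the tilted mean of this number is
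\[
\frac{\EE[w_r'(t)e^{\gamma w_r(t)}]}{h(t,r)}=\frac{\dot h(t,r)}{\gamma h(t,r)} .
\]
Multiplying the last two displays by $k_{c,j}/f(s)$ and integrating gives \eqref{eq:phi}.

Finally, we apply Fact~\ref{fa:cl} to $W_R(D)$, with $\mu=\EE_\QQ w(D)=\int_0^Df$. The summands are non-lattice because of childless roots with remaining work below $D$. The independent tagged tree then multiplies the tail constant by $h(D,D)=1/y(D)$, which gives \eqref{eq:psi}. This last step uses a rule that we need again below. If $\PP(S>\tau)\sim Ae^{-\gamma\tau}$, and $X$ is independent of $S$ with $\EE e^{\gamma X}<\infty$, then
\begin{equation}\label{eq:rule}
\PP(S+X>\tau)\sim A\,\EE[e^{\gamma X}]\,e^{-\gamma\tau}.
\end{equation}
The rule follows by dominated convergence, since $e^{\gamma\tau}\PP(S>\tau)$ is bounded on $\mathbb R$. \hfill$\square$

\section{Proof of Proposition~\ref{pr:path}}\label{ap:path}

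We work on $\Gd$. Constants in $O(\cdot)$ depend only on the model. Let $d$ be the smallest message size. The nominal times of successive gaps on a line differ by at least $d$, so at most $M=1+2D/d$ of them lie in $[0,2D]$. Set
\[
f_*=\min_{[0,2D]}f,\qquad \ell=\frac{4M\bar K}{nf_*}.
\]
By (a), $\ell=O(\epsilon)$, so $\ell<D$ for small $\epsilon$. Call $b_i$, the $b_i+z_{c,j}$, and $b_i+D_c$ the \emph{epochs} of a class-$c$ request $i$. By (c) and the boundedness of $\beta_c$, only $O(\epsilon n)$ requests of regular trees have an epoch in any given subinterval of $(-\infty,2D]$ of length $2\ell$.

\emph{Step 1: the backlog follows $nf$.} Consider a moment at which the virtual time is $s\le2D$ and all lags are at most $\ell$. Let $i$ belong to a regular tree and have no epoch in $[s-\ell,s]$. We claim that $i$ is at the MME if and only if it is nominally alive at $s$. There are three cases.
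\begin{itemize}
\item If $i$ has not arrived, its latest ancestor to have arrived is still in the system, at a position at most $b_i$. Hence $b_i\ge s-\ell$, and so $b_i>s$.
\item If $i$ has left the system, then $b_i+D_c\le s$.
\item If $i$ is in the system, its position lies in $[s-\ell,s]$ and so is not an epoch. Then $i$ is at the MME and is nominally alive at $s$.
\end{itemize}
This proves the claim. Requests of other trees that have arrived have labels at most $s$, so (b) bounds their number. Using (c), we conclude that
\begin{equation}\label{eq:N}
N=n\,[f(s)+O(\epsilon)].
\end{equation}

\emph{Step 2: the lags stay small.} Let $t_1$ be the first time at which the tagged request leaves the system, the virtual time reaches $2D$, or some lag reaches $\ell$. For small $\epsilon$, \eqref{eq:N} gives $N\ge nf_*/2$ before $t_1$. Hence the MME does not idle, and no idle root arrives. Each gap lasts at most $2\bar K/(nf_*)$ in virtual time, so all lags are at most $\ell/2$ up to $t_1$. In particular, $s(t_1)\le D+\ell/2<2D$. Thus $t_1=T$, and \eqref{eq:N} holds throughout the tagged sojourn.

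A completed gap of length $G$ and nominal time $u$ takes place within the virtual interval $[u,u+\ell]$. By \eqref{eq:N} and the Lipschitz continuity of $f$, its virtual length is
\begin{equation}\label{eq:vl}
\frac1n\Big[\frac{G}{f(u)}+O(\epsilon)\Big].
\end{equation}
In particular, $n\delta=\sum_jG_j/f(z_j)+O(\epsilon)$.

\emph{Step 3: counting the work.} Since the MME never idles, $T$ is the total work done by virtual time $D+\delta$. For a request $i$ outside the idle trees, let $\Delta_i$ be the work done on it during $[0,T]$ minus its nominal work in $[0,D]$. Then
\[
T-V-Y=\sum_i\Delta_i .
\]
The three cases of Step~1 show that the work done on $i$ lies between its nominal works in $[0,D-\ell]$ and in $[0,D+\ell]$. Hence $|\Delta_i|\le\ell$, and $\Delta_i=0$ if $b_i>2D$. Requests of non-regular trees, and requests with an epoch in $[D-\ell,D+\ell]$, therefore contribute $O(\epsilon n\ell)=O(\epsilon)$ in total.

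For any other request, $\Delta_i=0$ unless it is nominally alive at $D$. In that case it is at the MME at time $T$, and $\Delta_i$ equals $\delta$ minus its lag. This lag is the sum of \eqref{eq:vl} over the gaps on its line with nominal time in $[0,D]$. Since $f(D)=1$, there are $n[1+O(\epsilon)]$ such requests. Each of the $O(\epsilon n)$ excluded requests contributes at most $M\bar K/f_*$ to \eqref{eq:Phi}. Hence
\[
\sum_i\Delta_i=n\delta-\frac1n\sum_{\text{regular trees}}\Phi+O(\epsilon),
\]
and (d) completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{pr:bad}}\label{ap:bad}

In view of \eqref{eq:upper}, we must control the forest outside $\Gd$ and the event that $\delta$ is not small. The latter requires a moment bound for the system with gaps.

\begin{lemma}\label{le:forest}
For each $\epsilon>0$ there are $\theta>\gamma$ and $\eta>0$ such that $\EE[e^{\theta W(D+\eta)};\Gd^c]<\infty$.
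\end{lemma}
\begin{proof}
Let $\QQ_n$ be the law under which there are $n$ independent regular trees of law $\QQ$, with all else unchanged. We first show that
\begin{equation}\label{eq:conc}
\QQ_n(\Gd^c)\le C_1e^{-c_1n}
\end{equation}
for some $C_1,c_1>0$ depending on $\epsilon$. Condition (a) fails for only finitely many $n$. The count in (b) has an exponential moment, and its law does not depend on $n$. Since the $\beta_c$ are bounded, (c) follows from the same condition with $\epsilon/2$ for the finitely many intervals whose endpoints lie on a sufficiently fine grid. These conditions and (d) concern sums of $n$ i.i.d.\ variables bounded by a multiple of the variable $Z$ of Appendix~\ref{ap:tilt}. Chernoff's bound gives \eqref{eq:conc}.

Choose $\theta_1\in(\gamma,\theta^*)$ and $\eta_1>0$ with $y_{\theta_1}>0$ on $[0,D+\eta_1]$. Choose $p>1$ with $p\gamma<\theta_1$. Let $\gamma<\theta\le\theta_1/p$ and $0<\eta\le\eta_1$. By the definition of $\QQ$, the expectation in the lemma equals
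\[
(1-\rho)\sum_n\EE_{\QQ_n}\big[e^{\theta W(D+\eta)-\gamma W_R(D)};\Gd^c\big].
\]
The number of non-regular trees is one plus a Poisson variable. By Proposition~\ref{pr:mgf}, their nominal work in $[0,D+\eta_1]$ has a finite exponential moment of order $\theta_1$. H\"older's inequality and \eqref{eq:conc} then bound the $n$-th term by a constant times
\[
e^{-c_1n(1-1/p)}\Big(\EE_\QQ\, e^{p[\theta w(D+\eta)-\gamma w(D)]}\Big)^{n/p}.
\]
Written under $\PP$, the last expectation has integrand at most $e^{\theta_1w(D+\eta_1)}$. By dominated convergence, it tends to one as $\theta\downarrow\gamma$ and $\eta\downarrow0$. The series thus converges for suitable $\theta$ and $\eta$.
\end{proof}

\begin{lemma}\label{le:super}
Let $0<\theta<\theta^*$. Suppose that, at a stopping time, the tagged request has remaining work at least $t>0$. Let the other requests in the system, including those in gaps, have remaining works $r_i$. Let $S$ be the time until the tagged request has received $t$ more units of service. Then
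\[
\EE[e^{\theta S}\mid\text{past}]\le C_\theta\prod_ih_\theta(t,r_i),
\]
where $C_\theta$ depends only on $\theta$ and the model.
\end{lemma}
\begin{proof}
We use the natural filtration of the network. After elapsed time $u\le S$, let $R$ be the part of $t$ not yet served, and let $B$ be the time that the tagged request has meanwhile spent in gaps. With $a$ as in \eqref{eq:a}, define
\[
H_u=\frac{e^{\theta u-a(D)B}}{y_\theta(R)}\prod_ih_\theta(R,r_i(u)),
\]
where the product is over the other requests currently in the system. Departures cause no jump, since $h_\theta(R,0)=1$. A class-$c$ arrival multiplies $H$ by $h_\theta(R,D_c)$. By \eqref{eq:a}, the arrivals and the factor $e^{\theta u}$ together contribute drift $a(R)H$.

Suppose that the tagged request is at the MME, among $N$ requests in all. For each other request there, $R-r_i$ is constant, so its factor is a constant times $1/y_\theta(R)$. Each of the $N$ factors belonging to requests at the MME thus has logarithmic derivative $-a(R)/N$. Together they cancel the drift above. The factors of requests in gaps do not increase, because $h_\theta$ is increasing in its first argument.

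Suppose instead that the tagged request is in a gap. Then $R$ is constant and no factor of the product increases between arrivals. The drift is at most $[a(R)-a(D)]H$, which is nonpositive because $a$ is nondecreasing.

Hence $H$ is a nonnegative local supermartingale. The time $S$ is finite by \eqref{eq:upper}, and $H_S\ge e^{\theta S-a(D)\bar K}$. Fatou's lemma gives the claim with $C_\theta=e^{a(D)\bar K}/y_\theta(D)$.
\end{proof}

\begin{lemma}\label{le:delta}
For each $\eta>0$ there is $\theta>\gamma$ such that $\EE[e^{\theta T};\delta>\eta]<\infty$.
\end{lemma}
\begin{proof}
If $m=0$ there is nothing to prove. Otherwise, $\delta>\eta$ implies that some tagged gap $j$ has virtual length above $\eta'=\eta/m$. Let $T_j$ be the time at which gap $j$ begins, and let $L$ be the number of other requests then in the system. For each of those at the MME, let $x_i>0$ be the remaining work of its current message. It receives at least $\min(x_i,\eta')$ units of service during the gap. Therefore the event
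\[
E_j=\Big\{\sum_i\min(x_i,\eta')\le\bar K\Big\}
\]
occurs. It suffices to bound $\EE[e^{\theta T};E_j]$ for each fixed $j$.

The state at $T_j$ has law $\pi$. For any $A\ge1$ and $\alpha>0$, Fact~\ref{fa:pf} and Markov's inequality give
\[
\EE[A^L;E_j]\le e^{\alpha\bar K+\lambda\bar KA}\sum_{k\ge0}\big(\rho A\,\EE e^{-\alpha\min(x_1,\eta')}\big)^k .
\]
Taking $\alpha$ large shows that $\EE[A^L;E_j]<\infty$ for every $A\ge1$.

Since $z_j<D$, strict monotonicity of $h$ and \eqref{eq:gamma} give $\sum_c\lambda_c\int_0^{D_c}h(z_j,r)\,dr<1$. By continuity, this remains true with $h_{\theta_2}$ for some $\theta_2\in(\gamma,\theta^*)$. Lemma~\ref{le:super} at time $0$, averaged over $\pi$, then yields $\EE e^{\theta_2T_j}<\infty$.

Take $\theta\in(\gamma,\theta_2)$. We have $h_\theta(t,r)\le1/y_\theta(D)$ for $t\le D$, so Lemma~\ref{le:super} at $T_j$ gives
\[
\EE[e^{\theta T};E_j]\le C_\theta\,\EE\big[e^{\theta T_j}y_\theta(D)^{-L};E_j\big].
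\]
The right side is finite, by H\"older's inequality with exponent $\theta_2/\theta$ and the two preceding bounds.
\end{proof}

To finish, take $\eta$ from Lemma~\ref{le:forest}. By \eqref{eq:upper},
\begin{multline*}
\PP(T>\tau,\Gd^c)\le\PP(T>\tau,\ \delta>\eta)\\
+\PP(W(D+\eta)>\tau-\bar K,\ \Gd^c).
\end{multline*}
Both terms are $o(e^{-\gamma\tau})$, by Markov's inequality and Lemmas~\ref{le:delta} and~\ref{le:forest}. Since $\widehat T\le W(D)+\bar K/f_*$, Lemma~\ref{le:forest} also gives the claim for $\widehat T$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

Fact~\ref{fa:pf} and Proposition~\ref{pr:mgf} give
\[
\ln\EE e^{\gamma Y}=\sum_{c,j}\lambda_ck_{c,j}\,[h(D,D_c-z_{c,j})-1].
\]
Since $h(D,r)-1=\int_0^D\dot h(D-s,r)\,ds$, formulas \eqref{eq:phi} and \eqref{eq:sigma} yield
\[
\ln\EE e^{\gamma Y}-\gamma\phi=-\gamma\sum_{c,j}\sigma_c(z_{c,j})\,k_{c,j}.
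\]
Also $1/f=\omega$ by \eqref{eq:f}. Applying \eqref{eq:rule} to \eqref{eq:That}, we obtain $\PP(\widehat T>\tau)\sim\Psi e^{-\gamma\tau}$, where $\Psi$ is the full constant in \eqref{eq:main}.

By Propositions~\ref{pr:path} and~\ref{pr:bad}, $\PP(T>\tau)$ lies between $\PP(\widehat T>\tau+C\epsilon)$ and $\PP(\widehat T>\tau-C\epsilon)$, up to $o(e^{-\gamma\tau})$. All limit points of $e^{\gamma\tau}\PP(T>\tau)$ therefore lie in $[\Psi e^{-\gamma C\epsilon},\Psi e^{\gamma C\epsilon}]$. Letting $\epsilon\to0$ proves \eqref{eq:main}.

Finally, $\omega(z)=h(z,z)/h(D,z)$ lies in $(0,1)$ by strict monotonicity. In \eqref{eq:sigma}, $h(s,z)>1$ for $s>0$, while $\dot h$ is nonnegative and has a positive integral. Hence $\sigma_c>0$. \hfill$\square$

\section{Proof of Theorem~\ref{th:closed}}\label{ap:closed}

By Theorem~\ref{th:main}, the weight of a gap is $\kappa=\omega-\sigma_0$, which we now evaluate. Put $\nu=\gamma-\rho$. On $[0,1]$,
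\[
-y'(t)=\nu y(t)+\rho=\gamma e^{-\nu t}.
\]
Integrating the first equality and using $y(1)=\rho\int_0^1y$ gives
\begin{equation}\label{eq:y(1)}
\gamma\,y(1)=\rho(1-\rho).
\end{equation}
Next, for $0\le s\le1$,
\begin{equation}\label{eq:inv}
\nu y(s)y(1-s)+\rho[y(s)+y(1-s)]=\rho(2-\rho).
\end{equation}
Indeed, the left side has derivative zero, and \eqref{eq:y(1)} gives its value at $s=0$.

Let $g(s)=h(s,z)$ and $\bar g(s)=h(1-s,1-z)$. Then
\[
\sigma_0(z)=\frac\rho\gamma\int_0^1(g-1)(-\bar g')\,ds .
\]
We split this integral at $z$.

For $s\ge z$, put $v=y(1-s)$, so that $\bar g=1/v$. By \eqref{eq:y1},
\[
y(s-z)-y(s)=e^{\nu(1-s)}[y(1-z)-y(1)].
\]
Also, \eqref{eq:inv} can be written as $\gamma e^{-\nu(1-s)}y(s)=\rho(2-\rho-v)$. Therefore
\[
\frac\rho\gamma[g(s)-1]=\frac{y(1-z)-y(1)}{2-\rho-v}.
\]
By partial fractions, the interval $[z,1]$ contributes
\begin{equation}\label{eq:chiint}
\int_{y(1-z)}^1\frac{y(1-z)-y(1)}{v^2(2-\rho-v)}\,dv=\chi(1-z).
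\end{equation}

On $[0,z]$ we integrate by parts, using $g(0)=1$. The contribution is
\[
-\frac\rho\gamma[g(z)-1][\bar g(z)-1]+\frac\rho\gamma\int_0^z(\bar g-1)g'\,ds .
\]
Under $s\mapsto1-s$, the second term becomes the contribution just computed, with $z$ replaced by $1-z$. It thus equals $\chi(z)$. In the first term, $g(z)=1/y(z)$ and $\bar g(z)=1/y(1-z)$. By \eqref{eq:inv} and \eqref{eq:y(1)},
\[
\rho[1-y(z)][1-y(1-z)]=\gamma\,[y(z)y(1-z)-y(1)],
\]
so the first term equals $\omega(z)-1$.

Altogether, $\sigma_0(z)=\chi(z)+\chi(1-z)+\omega(z)-1$, which gives the formula in \eqref{eq:kappa}. By \eqref{eq:chiint}, $\chi>0$ on $(0,1)$, so $\kappa<1$. \hfill$\square$

\section{Proof of Proposition~\ref{pr:limits}}\label{ap:limits}

\emph{Heavy traffic.} A regular root has mean remaining work $1/2$. Jensen's inequality gives $\rho e^{\gamma/2}\le1$, so $\gamma\to0$. By \eqref{eq:y1}, $1-y(t)\sim\gamma(e^t-1)$. Then \eqref{eq:y(1)} gives $\gamma\sim1-\rho$. In \eqref{eq:chi}, the prefactor is asymptotic to $(1-\rho)(e-e^z)$, and the bracket tends to $\ln e^z=z$. Adding $\chi(z)$ and $\chi(1-z)$ proves the first claim.

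\emph{Light traffic.} As $\rho\to0$, we have $y_\theta(t)\to e^{-\theta t}$ uniformly for $t\in[0,1]$ and bounded $\theta$. Hence \eqref{eq:gamma} eventually has no root in any fixed bounded interval, and $\gamma\to\infty$. Put $p=e^{-\gamma z}$ and $q=e^{-\gamma(1-z)}$. We have
\[
y(t)=\frac{\gamma e^{(\rho-\gamma)t}-\rho}{\gamma-\rho}.
\]
Since $y(1)>0$, it follows that $\rho=O(\gamma pq)$. Consequently $y(z)=p[1+O(q)]$, and $y(1)=O(pq)$ by \eqref{eq:y(1)}. Substituting in \eqref{eq:chi}, and using $\gamma p\to0$ and $\gamma q\to0$,
\begin{align*}
\chi(z)&=[1+O(q)]\Big[\frac12+\frac p4\ln\frac1p+O(p)\Big]\\
&=\frac12+\frac{\gamma zp}{4}+O(p+q).
\end{align*}
The same computation applies to $\chi(1-z)$. Hence
\[
\kappa(z)=-\frac\gamma4\,[zp+(1-z)q]+O(p+q).
\]
The first term dominates because $z$ is fixed and $\gamma\to\infty$. \hfill$\square$

\end{document}
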